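# Order-Independent Scheduling Design for the Fundamental Lemma of Leibniz-Affine LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fundamental Lemma was recently extended to continuous-time linear parameter-varying (LPV) systems with Leibniz-affine scheduling dependence, under a rank condition that is checked after the experiment. We ask which scheduling signals allow this condition to be met. For well-posed, span-reachable systems without static equations, we give a sufficient condition on a smooth scheduling signal. It depends on the numbers $n_y$ of outputs and $n_p$ of scheduling variables, but not on the system order or the depth of the data matrix. Under this condition, $(1+n_p)^{n_y+1}$ suitably placed steps per input channel determine every such system, from any initial state. For $n_y=n_p=1$ the condition is also necessary, and it says that the scheduling signal solves no Riccati equation with constant coefficients.

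## I. Introduction

The Fundamental Lemma of Willems et al. [1] tells an experimenter in advance what to do. If the input of a controllable linear time-invariant (LTI) system of order $n$ is persistently exciting of order $L+n$, then the data represent all trajectories of length $L$. Continuous-time versions are given in [2], [3], [4].

For LPV systems, the scheduling signal must be chosen as well. Excitation conditions for discrete-time LPV regression models are studied in [5], [6], and families of inputs that distinguish bilinear systems in [7]. The discrete-time LPV Fundamental Lemmas [8], [9] rest on conditions that involve the measured outputs.

The closest work is that of Schmitz and Verhoek [10]. They introduce continuous-time LPV systems with *Leibniz-affine* dependence and represent them by a Gramian of the data, provided that this Gramian has a prescribed rank. They do not derive a design condition. The Gramian contains $L-1$ derivatives of the scheduling signal, and $L$ exceeds the lag. One would therefore expect systems of higher order to need richer scheduling signals.

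We show that they do not. We consider smooth scheduling signals, exact data, and well-posed, span-reachable systems without static equations (Assumptions 1 and 2). There are three contributions.

1. We give a rank test on the scheduling signal and its first $n_y$ derivatives. It makes the rank condition of [10] attainable for all systems with $n_y$ outputs, of every order and for every admissible $L$. The corresponding test with one derivative fewer does not suffice.
2. We give two input designs for such signals. One has a number of breakpoints independent of $n$ and $L$. The other, for periodic scheduling, is a multisine with the LTI count of $L+n$ spectral lines per channel.
3. For one output and one scheduling variable, we show that the unsuitable scheduling signals are exactly the solutions of $p^{(1)}=\alpha p^2+\beta p+\gamma$. A sinusoid thus serves all orders, whereas every ramp, exponential or logistic transition fails for some first-order system.

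The proof uses a scaling symmetry of Leibniz-affine equations to connect two known results. These are the regularity theorem of Sato and Kashiwara for determinants of differential operators [11], [12], and the Schmidt–Kolchin conjecture, proved by Reinhart [13] for two variables and by Etesse [14] in general.

Section II states the problem, and Section III introduces the representations we need. Section IV develops the excitation condition, Section V gives the main results, and Section VI concludes. The proofs are in the Appendix.

*Notation.* $\mathcal I$ is a bounded open interval, and *smooth* means infinitely differentiable on its closure. We write $f^{(k)}$ for derivatives, $W^{k,q}$ for Sobolev spaces, $\operatorname{col}$ for stacking and $\otimes$ for the Kronecker product. As in [10], a prime marks an augmented object. If $f$ is a function of $p$ and finitely many of its derivatives, $f\diamond p$ is its value along the signal $p$. The function $t_+^r$ equals $t^r$ for $t>0$ and zero otherwise.

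## II. Problem description

Let $\mathbb P\subseteq\mathbb R^{n_p}$ be convex with nonempty interior. A scheduling signal is a smooth map $p:\overline{\mathcal I}\to\mathbb P$, and we put $p_0:=1$. Let $w=\operatorname{col}(u,y)$ have $m\ge1$ inputs and $n_y\geq 1$ outputs, with $n_w=m+n_y$. The Leibniz-affine behavior $\mathfrak B$ consists of the pairs $(w,p)$, with $w\in L^2$, that satisfy

$$\sum_{j=0}^{n_p}R_j(\tfrac{d}{dt})(p_jw)=0,\qquad R_j=\begin{bmatrix}-B_j&A_j\end{bmatrix}\in\mathbb R[\xi]^{n_y\times n_w},\tag{1}$$

in the sense of distributions. Put $w'=\operatorname{col}(w,p\otimes w)$ and $R'=[R_0\ \cdots\ R_{n_p}]$. Then $w'$ belongs to the LTI behavior $\mathfrak B'=\ker R'(\frac d{dt})$.

Let $\ell_i$ be the degree of row $i$ of $R'$. Let row $i$ of $\hat R_j=[-\hat B_j\ \ \hat A_j]$ be the coefficient of $\xi^{\ell_i}$ in row $i$ of $R_j$. We write $\hat A(v)=\hat A_0+\sum_{j\ge1}v_j\hat A_j$, and likewise for other matrices indexed by $j$.

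**Assumption 1** (Well-posedness, no static equations). $\hat A(v)$ is invertible for all $v\in\mathbb P$, and $\ell_i\ge1$ for all $i$.

Then $R'$ is row reduced, so $\mathfrak B'$ has order $n=\sum_i\ell_i$ and lag $\ell=\max_i\ell_i$. The normalization in [10, Ass. 1] is the case of equal row degrees with $\hat A\equiv I$.

**Example 1.** The RC circuit of [10] has the form $((a+bp)y)^{(1)}+y=u$. Its leading coefficient depends on $p$. It satisfies Assumption 1 whenever $a+bv>0$ on $\mathbb P$.

For $L\ge\ell+1$ and $w'\in W^{L-1,2}$, define

$$\Gamma=\int_{\mathcal I}\mathcal W\mathcal W^\top dt,\qquad \mathcal W=\operatorname{col}\big(w',\dots,(w')^{(L-1)}\big).$$

The representation in [10, Thm. 1] requires

$$\operatorname{rank}\Gamma=L(m+n_pn_w)+n.\tag{2}$$

The LTI design results cannot be applied directly to $\mathfrak B'$, because its auxiliary input $p\otimes y$ depends on the unknown system. Our problem is to find scheduling signals for which (2) can be achieved whatever the system is, together with inputs that achieve it.

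## III. State representations and laws

### A. A State Representation

Let $F$ be block diagonal with nilpotent upper Jordan blocks of sizes $\ell_i$, and let $H$ select the first coordinate of each block. With $\Lambda(\xi)=\operatorname{diag}(\xi^{\ell_i})$, there are unique constant matrices $K_j$ such that

$$\Lambda(\xi)^{-1}R_j(\xi)=\hat R_j-H(\xi I-F)^{-1}K_j.\tag{3}$$

This is the usual observer form: $w'\in\mathfrak B'$ if and only if some absolutely continuous $x:\mathcal I\to\mathbb R^n$ satisfies

$$x^{(1)}=Fx+[K_0\ \cdots\ K_{n_p}]w',\qquad Hx=[\hat R_0\ \cdots\ \hat R_{n_p}]w'.\tag{4}$$

The state $x$ is obtained from $w'$ by a constant-coefficient differential operator of degree less than $\ell$. For $w'=\operatorname{col}(w,p\otimes w)$, solving the second equation for $y$ gives

$$x^{(1)}=\mathsf A(p)x+\mathsf B(p)u,\qquad w=\mathsf C(p)x+\mathsf D(p)u,\tag{5}$$

where $\mathsf C=\operatorname{col}(0,\hat A^{-1}H)$, $\mathsf D=\operatorname{col}(I,\hat A^{-1}\hat B)$, $\mathsf A=F+K\mathsf C$ and $\mathsf B=K\mathsf D$.

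**Assumption 2** (Span-reachability, cf. [15]). No proper subspace of $\mathbb R^n$ contains $\operatorname{im}\mathsf B(v)$ and is invariant under $\mathsf A(v)$ for all $v\in\mathbb P$.

This takes the place of the coprimeness hypothesis of [10]. It holds in Example 1, where $\mathsf B=1$.

### B. Laws of the Data

A row $Q'\in\mathbb R[\xi]^{1\times n_w(1+n_p)}$ is a *law* of $(w,p)$ if $Q'(\frac d{dt})w'=0$ on $\mathcal I$. A row is *trivial* if it equals $GR'$ for a polynomial row $G$. Data whose laws are all trivial determine $\mathfrak B'$, and hence $\mathfrak B$. The next lemma recasts [10, Thm. 1] in these terms.

**Lemma 1.** *Let Assumption 1 hold, let $L\ge\ell+1$, and let $(w,p)\in\mathfrak B$ with $w'\in W^{L-1,2}$. Then (2) holds if and only if every law of $(w,p)$ of degree less than $L$ is trivial. In that case, $(\bar w,\bar p)\in W^{L-1,2}\times W^{L-1,\infty}$ solves (1) if and only if its stacked vector $\bar{\mathcal W}$ equals $\Gamma g$ for some $g\in L^2$.*

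Assumption 2 is needed for any guarantee that covers all initial states. If it fails, every trajectory starting from $x=0$ satisfies $\eta x=0$ for a constant row $\eta\neq0$. This is a nontrivial law of degree less than $\ell$.

**Definition 2.** A scheduling signal $p$ is *universal for $n_y$ outputs* if, for every system (1) with $n_y$ outputs that satisfies Assumptions 1 and 2, and every $L\ge\ell+1$, some $(w,p)\in\mathfrak B$ satisfies (2).

The order, the lag and the number of inputs are unrestricted in this definition.

## IV. Exciting scheduling signals

Let $\mathscr P_d$ be the block lower triangular $d\times dn_p$ matrix with blocks

$$(\mathscr P_d)_{ik}=\binom ik\big(p^{(i-k)}\big)^\top,\qquad 0\le k\le i\le d-1.$$

For scalar $p$, this is the Leibniz matrix of [10, Sec. V] without its Kronecker factor. Let the column $\Phi_d$ collect the minors of $\mathscr P_d$ of all sizes, including the empty minor $1$. Regard these minors as polynomials in $p,\dots,p^{(d-1)}$, and let $\mathcal V_d$ be their real span. Its dimension is $(1+n_p)^d$; see [14], [16, Sec. 6].

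**Definition 3.** A scheduling signal is *exciting of degree $d$* if

$$\operatorname{rank}\int_{\mathcal I}(\Phi_d\diamond p)(\Phi_d\diamond p)^\top dt=(1+n_p)^d.$$

Equivalently, $f\diamond p\not\equiv0$ for every nonzero $f\in\mathcal V_d$.

**Example 4.** For $n_p=1$, a basis of $\mathcal V_2$ is $1,\ p,\ p^2,\ p^{(1)}$. Adding $p^3$, $pp^{(1)}$, $p^{(2)}$ and $2(p^{(1)})^2-pp^{(2)}$ gives a basis of $\mathcal V_3$.

The following proposition is the central step. It shows that a nontrivial law forces a differential equation on the input, with a leading coefficient in a space that depends only on $n_y$ and $n_p$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $Q'$ be a nontrivial row. There is a nonzero $h\in\mathcal V_{n_y+1}^{1\times m}$ with the following property. For each $k\ge\deg Q'$, there are rows $b_{k,i}$ and $c_k$ such that every $(w,p)\in\mathfrak B$ with law $Q'$ satisfies*

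$$(h\diamond p)\,u^{(k)}+\sum_{i=0}^{k-1}(b_{k,i}\diamond p)\,u^{(i)}+(c_k\diamond p)\,x=0\tag{6}$$

*in the sense of distributions. The entries of $b_{k,i}$ and $c_k$ are polynomials in $p$, its derivatives, and $1/\det\hat A(p)$.*

The reason is a symmetry. If $p_0$ is treated as a variable, the products $p_jw$ are unchanged when all $p_j$ are multiplied by a function $\lambda(t)$ and $w$ is divided by it. The coefficient $h$ is a determinant of $n_y+1$ equations, namely (1) and the law. It therefore scales by $\lambda^{n_y+1}$, and no derivative of $\lambda$ appears. Only finitely many linearly independent polynomials behave in this way.

## V. A Fundamental Lemma with a priori conditions

### A. Inputs with a Fixed Number of Breakpoints

Put $N=(1+n_p)^{n_y+1}$. Let $\varphi:\mathcal I\to\mathbb R^N$ be a basis of $\mathcal V_{n_y+1}$ evaluated along $p$.

**Theorem 3.** *Let $p$ be exciting of degree $n_y+1$.*

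*(i) There are distinct $t_1,\dots,t_{mN}\in\mathcal I$ and vectors $a_i\in\mathbb R^m$ such that the vectors $\varphi(t_i)\otimes a_i$ span $\mathbb R^{mN}$.*

*(ii) For any such choice, any integer $r\ge0$ and any smooth $u_0$, apply the input*

$$u(t)=u_0(t)+\sum_{i=1}^{mN}a_i\,(t-t_i)_+^r$$

*to a system with $m$ inputs and $n_y$ outputs that satisfies Assumptions 1 and 2. Then, for every initial state, all laws of $(w,p)$ are trivial, and (2) holds whenever $\ell+1\le L\le r+1$.*

*In particular, $p$ is universal for $n_y$ outputs.*

For $r=0$ and $u_0=0$, the input is piecewise constant. One such experiment determines the system without any bound on its order. Larger $r$ serves only to make the derivatives in $\Gamma$ square integrable.

### B. Smooth Inputs

The next result uses time-shifted samples of the input, in the spirit of [3].

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $L\ge\ell+1$, and let $\mathcal I=(0,MT)$ with $M\in\mathbb N$. Let $p$ be $T$-periodic and exciting of degree $n_y+1$. Let $u$ be smooth, put $\mathcal U=\operatorname{col}(u,\dots,u^{(L+n-1)})$, and suppose that*

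$$\operatorname{rank}\begin{bmatrix}\mathcal U(t)&\mathcal U(t+T)&\cdots&\mathcal U(t+(M-1)T)\end{bmatrix}=m(L+n)\tag{7}$$

*for all $t\in(0,T)$. Then (2) holds for every initial state.*

*Condition (7) holds if each input channel is a combination of at least $L+n$ complex exponentials $e^{\mu t}$ with nonzero coefficients, there are at most $M$ of these in total, and the numbers $e^{\mu T}$ are pairwise distinct over all channels.*

For $m=1$, the count $L+n$ cannot be lowered. An LTI system without poles at the exponents has a response with the same exponents as its input. With fewer than $L+n$ of them, $\operatorname{col}(w,\dots,w^{(L-1)})$ spans fewer than $L+n$ dimensions, and (2) fails.

### C. Which Scheduling Signals Are Universal?

Let $v$ be an interior point of $\mathbb P$. Let $\varepsilon\ne0$ be small enough for the signals below to stay in $\mathbb P$.

**Proposition 5.**

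*(i) If the real numbers $\lambda_{ji}$ are linearly independent over $\mathbb Q$, then the signal with components $p_j=v_j+\varepsilon\sum_{i=1}^de^{\lambda_{ji}t}$ is exciting of degree $d$.*

*(ii) If $\omega>0$ and the ratios $\omega_{ji}/\omega$ are distinct nonnegative integer powers of $2d+1$, then the periodic signal with components $p_j=v_j+\varepsilon\sum_{i=1}^d\cos(\omega_{ji}t)$ is exciting of degree $d$.*

*(iii) If $\chi(\frac d{dt})p_j$ is constant for some $j\ge1$ and some nonzero real polynomial $\chi$ of degree at most $n_y$, then $p$ is not universal for $n_y$ outputs.*

Hence the least number of nonconstant exponentials per scheduling channel that permits universality is exactly $n_y+1$. Moreover, the signal in (i) with $d=n_y$ is exciting of degree $n_y$, but it is not universal by (iii). The degree in Theorem 3 is therefore optimal for all $n_y$ and $n_p$.

In the scalar case, we obtain a complete answer.

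**Corollary 6.** *For $n_p=1$, the following are equivalent:*

*(i) $p$ is universal for one output;*

*(ii) $p$ is exciting of degree 2;*

*(iii) there are no real constants $\alpha,\beta,\gamma$ such that $p^{(1)}=\alpha p^2+\beta p+\gamma$ on $\mathcal I$.*

**Example 5.** The signals $t$, $e^{-t}$ and $\tanh t$ solve Riccati equations, so they are not universal. The signal $\sin t$ is universal for one output. Indeed, $\varphi=\operatorname{col}(1,\sin t,\sin^2t,\cos t)$ takes linearly independent values at $0,\pi/2,\pi,3\pi/2$. Four input steps at these times determine every single-input single-output system with $n_p=1$ that satisfies Assumptions 1 and 2.

**Remark 6.** The discrete-time analog is false. If a scheduling sequence has period $T$, the system $y(t+T)=u(t)$ obeys the additional law $(py)(t+T)=(pu)(t)$. No periodic sequence serves all orders.

**Remark 7.** The Leibniz structure also matters. Consider the single-output model

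$$z^{(2)}=u,\qquad y^{(1)}=x_2+pz,\qquad x_2^{(1)}=x_3-2pz^{(1)},\qquad x_3^{(1)}=p(u+z).$$

It has a state-space form with static affine dependence, and it gives $y^{(3)}=(p^{(2)}+p)z$. Along $p=\sin t$, the input has no effect on the output.

## VI. Conclusion and future works

For Leibniz-affine systems satisfying Assumptions 1 and 2, the scheduling signal can be designed from the numbers of outputs and scheduling variables alone. Theorems 3 and 4 then guarantee the rank condition of [10] before the experiment is run.

For $n_y=n_p=1$, the excitation condition is necessary and sufficient for universality. In the other cases, we have proved that it is sufficient and that its degree is optimal, but not that it is necessary. An exact description of the universal signals in those cases remains open. So do bounds on the conditioning of $\Gamma$, which would be needed for noisy data.

## Appendix

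### A. Proof of Lemma 1

Since $q^\top\Gamma q=\int_{\mathcal I}|q^\top\mathcal W|^2dt$, the kernel of $\Gamma$ consists of the coefficient vectors of the laws of degree less than $L$. As $R'$ is row reduced, the trivial laws among these are the rows $GR'$ with $\deg G_i<L-\ell_i$. They form a space of dimension $Ln_y-n$. The first claim now follows from

$$Ln_w(1+n_p)-(Ln_y-n)=L(m+n_pn_w)+n.$$

For the second claim, $\bar{\mathcal W}=\Gamma g$ is solvable if and only if $\bar{\mathcal W}\perp\ker\Gamma$ almost everywhere. This says that all trivial rows of degree less than $L$ annihilate $\bar w'$. These include the rows of $R'$, so the condition is equivalent to (1). ∎

### B. Proof of Proposition 2

Let $\mathcal A$ be the real polynomial ring in the indeterminates $X_j^{(i)}$, $0\le j\le n_p$, $i\ge0$, with the derivation $X_j^{(i)}\mapsto X_j^{(i+1)}$. A *pseudodifferential operator* over a differential ring is a formal series $\sum_{i\le\nu}z_i\partial^i$, with product determined by

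$$\partial^i\circ z=\sum_{k\ge0}\binom ik z^{(k)}\partial^{i-k}.$$

If $z_\nu\ne0$, the operator has order $\nu$ and leading coefficient $z_\nu$. A square matrix operator with invertible leading coefficient is invertible. We use two known results.

**Fact A** ([11]; see also [12, Secs. 1 and 4]). On square matrix pseudodifferential operators over a differential field of characteristic zero, there is a multiplicative map $\det_1$ with values in that field, the coefficient of the Dieudonné determinant. It has the following properties.

- For a triangular matrix, it is the product of the leading coefficients of the diagonal entries.
- For an operator with invertible leading coefficient matrix, it is the determinant of that matrix.
- Over the field of meromorphic germs at $t=0$, if the entries are differential operators with holomorphic coefficients, then $\det_1$ is holomorphic.

**Fact B** ([14, Thm. 0.0.1 and Sec. 2.1]). The polynomials $f\in\mathcal A$ that satisfy $f(\lambda X)=\lambda^df(X)$, for a differential indeterminate $\lambda$, form a space of dimension $(1+n_p)^d$. This space is spanned by the maximal minors of the matrix obtained from $\mathscr P_d$ by replacing $p$ with $X=\operatorname{col}(X_0,\dots,X_{n_p})$.

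As in [16, Sec. 6], the substitution $X=\operatorname{col}(1,p)$ maps this space bijectively onto $\mathcal V_d$. It is onto because the columns belonging to $X_0$ become an identity matrix. It is injective because $f(X)=X_0^df(X/X_0)$.

*Step 1: An operator associated with $Q'$.* Put $\hat A(X)=\sum_{j\ge0}X_j\hat A_j$, and define $\hat B(X)$, $\hat R(X)$ and $K(X)$ likewise. Let $\Delta=\det\hat A(X)$ and $\mathcal R=\mathcal A[1/\Delta]$. The formulas after (5) define $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ over $\mathcal R$, and they involve no derivatives of $X$. For $Q'=[Q_0\ \cdots\ Q_{n_p}]$, set

$$Q=[Q_u\ \ Q_y]=\sum_jQ_j(\partial)\circ X_j,\qquad R=[-B\ \ A]=\sum_jR_j(\partial)\circ X_j.$$

The operator $\Lambda(\partial)^{-1}A$ has order zero and leading coefficient $\hat A(X)$. Hence $A$ is invertible over $\mathcal R$, and $A^{-1}B$ has order at most zero. Define the row

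$$Z=Q_u+Q_yA^{-1}B.$$

Its order is at most $\deg Q'$.

Let $S=(\partial I-\mathsf A)^{-1}\mathsf B$, which has negative order, and let $Y=\mathsf CS+\mathsf D$. Then $(\partial I-F)S=KY$ and $\hat RY=HS$, so (3) gives $RY=0$. The upper block of $Y$ is $I$. Therefore $Y=\operatorname{col}(I,A^{-1}B)$ and $Z=QY$.

Divide on the right by the monic operator $\partial I-\mathsf A$ to obtain $Q\mathsf C=U(\partial I-\mathsf A)+c$. Here $U$ is a row of differential operators and $c\in\mathcal R^{1\times n}$. With the differential operator $b=Q\mathsf D+U\mathsf B$, we get

$$Z=b+cS.\tag{8}$$

Substituting $X=\operatorname{col}(1,p)$ in the division identity and using (5) gives, for every $(w,p)\in\mathfrak B$,

$$Q'(\tfrac d{dt})w'=(b\diamond p)u+(c\diamond p)x.\tag{9}$$

All coefficients are smooth, so (9) is valid for distributions.

*Step 2: If $Z=0$, then $Q'$ is a law of every trajectory.* By (8), $b=0$ and $cS=0$. Let $\mathcal N$ be the space of rows $\eta$ over the fraction field of $\mathcal A$ with $\eta S=0$. For $\eta\in\mathcal N$,

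$$0=\partial\circ\eta S=(\eta^{(1)}+\eta\mathsf A)S+\eta\mathsf B.$$

Since $S$ has negative order, $\eta\mathsf B=0$ and $\eta^{(1)}+\eta\mathsf A\in\mathcal N$.

Suppose that $\mathcal N\ne0$, and let the rows of $E$ be its basis in reduced row echelon form. Then $E^{(1)}=VE-E\mathsf A$ for some matrix $V$. The pivot columns of $E^{(1)}$ vanish, so $V$ consists of the corresponding columns of $E\mathsf A$.

If $E$ were not constant, let $s\ge0$ be the highest order of a derivative of $X$ on which it depends. Then $E^{(1)}$ would depend on $X^{(s+1)}$, while $VE-E\mathsf A$ would not. So $E$ is a real matrix, with $E\mathsf A=VE$ and $E\mathsf B=0$, and $V$ has entries in $\mathcal R$.

Evaluating at $X=\operatorname{col}(1,v)$, $v\in\mathbb P$, shows that $\ker E$ violates Assumption 2. Thus $\mathcal N=0$ and $c=0$, and the claim follows from (9).

*Step 3: A law of every trajectory is trivial.* Translating $p$ changes $w'$ by a constant invertible matrix, so we may assume that $0$ is interior to $\mathbb P$. Then $\hat A_0$ is invertible. Writing $w'=\operatorname{col}(w,\zeta)$, equation (4) is an LTI state-space system with inputs $u$ and $\zeta$. Hence there are finitely many constant rows $\eta,\mu_i,\sigma_i$ such that

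$$Q'(\tfrac d{dt})w'=\eta x+\sum_i\big(\mu_iu^{(i)}+\sigma_i\zeta^{(i)}\big)$$

for all smooth $w'\in\mathfrak B'$. By hypothesis, this vanishes whenever $\zeta=p\otimes w$.

Fix $t_0\in\mathcal I$. For $p=0$, the state and the derivatives of $u$ at $t_0$ are arbitrary. So $\eta=0$ and all $\mu_i=0$.

Suppose that some $\sigma_i$ is nonzero, and let $s$ be the largest such index. Take $p=\varepsilon(t-t_0)^se_j$, with a unit vector $e_j$ and small $\varepsilon\neq0$. Evaluation at $t_0$ gives $\sigma_s(e_j\otimes w(t_0))=0$. Since $H$ has full row rank, $w(t_0)$ is arbitrary. As $j$ is also arbitrary, $\sigma_s=0$, a contradiction.

Thus $Q'$ annihilates all smooth trajectories of $\mathfrak B'$, and it is therefore a polynomial left multiple of $R'$ [17].

*Step 4: The leading coefficient is homogeneous.* As $Q'$ is nontrivial, Steps 2 and 3 give $Z\ne0$. Let $\nu$ be its order and $z\in\mathcal R^{1\times m}$ its leading coefficient. Put $\tilde h=\Delta z\neq 0$.

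The substitution $X\mapsto\lambda X$ replaces $Q$ by $Q\circ\lambda$ and $R$ by $R\circ\lambda$. It therefore replaces $Z$ by

$$Q_u\lambda+Q_y\lambda\,(A\lambda)^{-1}B\lambda=Z\circ\lambda,$$

whose leading coefficient is $\lambda z$. Since $\Delta(\lambda X)=\lambda^{n_y}\Delta(X)$, we obtain

$$\tilde h(\lambda X)=\lambda^{n_y+1}\tilde h(X).\tag{10}$$

*Step 5: The leading coefficient is polynomial.* Fix an index $a$ with $z_a\ne0$, and let the subscript $a$ select column $a$. Consider the square matrix of differential operators over $\mathcal A$

$$P=\begin{bmatrix}A&-B_a\\Q_y&Q_{u,a}\end{bmatrix}=\begin{bmatrix}I&0\\Q_yA^{-1}&1\end{bmatrix}\begin{bmatrix}A&0\\0&1\end{bmatrix}\begin{bmatrix}I&-A^{-1}B_a\\0&Z_a\end{bmatrix}.\tag{11}$$

Write $\tilde h_a=f/g$ with coprime $f,g\in\mathcal A$, where $g$ divides a power of $\Delta$. Suppose that $g$ is not constant. By the Nullstellensatz, there are complex values of the finitely many variables involved at which $g=0$ and $f\ne0$. Choose $q\in\mathbb C[t]^{1+n_p}$ whose derivatives at $0$ take these values.

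By adding $t^s\theta$ to $q$, with $s$ large and $\Delta(\theta)\ne0$, we may also assume $\Delta(q)\not\equiv0$. Then $g(q)\not\equiv0$, and $\tilde h_a(q)$ has a pole at $t=0$. In particular, $z_a(q)\not\equiv0$.

The substitution $X=q$ is a differential homomorphism $\mathcal R\to\mathbb C(t)$, so it preserves (11). The middle factor is $\operatorname{diag}(\Lambda(\partial),1)$ times an operator with leading coefficient $\operatorname{diag}(\hat A(q),1)$. By Fact A,

$$\det\nolimits_1P(q)=\Delta(q)\,z_a(q)=\tilde h_a(q).$$

But the coefficients of $P(q)$ are polynomials in $t$, so Fact A excludes a pole. Hence $g$ is constant, and $\tilde h\in\mathcal A^{1\times m}$.

*Step 6: Conclusion.* By (10), Step 5 and Fact B, the row $h=\tilde h(\operatorname{col}(1,p))$ is a nonzero element of $\mathcal V_{n_y+1}^{1\times m}$.

Let $k\ge\deg Q'$, so that $k\ge\max(\nu,0)$. If $Q'$ is a law of $(w,p)$, then so is $\xi^{k-\nu}Q'$. The operator associated with this row is $\partial^{k-\nu}Z$, which has order $k$ and leading coefficient $z$. By (8), its differential part has the same order and leading coefficient. Applying (9) to $\xi^{k-\nu}Q'$ and multiplying by $\det\hat A(p)$ gives (6). ∎

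### C. Proof of Theorem 3

(i) The values of $\varphi$ span $\mathbb R^N$. The $N$-tuples of times at which they form a basis are therefore a nonempty open set. Choose $m$ such tuples with no time in common, and assign the $j$th unit vector of $\mathbb R^m$ to every time in the $j$th tuple.

(ii) Suppose that $(w,p)$ has a nontrivial law $Q'$. Apply Proposition 2 with $k\ge\max(\deg Q',r+1)$. With $\delta_t$ the Dirac distribution at $t$, we have

$$u^{(k)}=u_0^{(k)}+r!\sum_ia_i\,\delta_{t_i}^{(k-r-1)}.$$

The lower derivatives of $u$ consist of functions and Dirac derivatives of lower order, and $x$ is continuous. So the coefficient of $\delta_{t_i}^{(k-r-1)}$ in (6) is $r!\,(h\diamond p)(t_i)\,a_i$, and it must vanish.

Write $h\diamond p=\varphi^\top\Theta$ with $0\ne\Theta\in\mathbb R^{N\times m}$. Then $\varphi(t_i)^\top\Theta a_i=0$ for all $i$. The spanning property forces $\Theta=0$, a contradiction.

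Finally, $w'\in W^{r,2}$ by (5), so Lemma 1 gives (2) for $\ell+1\le L\le r+1$. Taking $r=L-1$ proves universality. ∎

### D. Proof of Theorem 4

Suppose that (2) fails. By Lemma 1, there is a nontrivial law of degree less than $L$. Proposition 2 then gives (6) for $k=L-1,\dots,L+n-1$. The function $h\diamond p$ is continuous, periodic and not identically zero, so $(h\diamond p)(t_0)\ne0$ for some $t_0\in(0,T)$.

We eliminate the state by a dimension count, as in the LTI case. The $n+1$ rows $(c_k\diamond p)(t_0)\in\mathbb R^{1\times n}$ satisfy a nontrivial linear relation, with coefficients $\kappa_k$. All coefficients in (6) are $T$-periodic. Combining the equations with the weights $\kappa_k$ therefore gives a single row $\rho$ such that

$$\rho\,\mathcal U(t_0+iT)=0,\qquad i=0,\dots,M-1.$$

For the largest $k$ with $\kappa_k\ne0$, the block of $\rho$ that multiplies $u^{(k)}$ is $\kappa_k(h\diamond p)(t_0)\ne0$. This contradicts (7).

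For the exponential inputs, the matrix in (7) factors as $V_1D(t)V_2$. Here $V_1$ is block diagonal, with one Vandermonde block $[\mu^k]$, $0\le k<L+n$, per channel. The matrix $D(t)$ is diagonal, and its entries are the nonzero coefficients times $e^{\mu t}$. The matrix $V_2=[(e^{\mu T})^i]$ has one row per exponent and $M$ columns. All three factors have full row rank, so (7) holds. ∎

### E. Proof of Proposition 5

A nonzero $f\in\mathcal V_d$ is a polynomial of degree at most $d$ in $J=\operatorname{col}(p,\dots,p^{(d-1)})$.

(i) The functions $e^{\lambda_{ji}t}$ are algebraically independent. By the Vandermonde determinant, $J$ is an invertible affine function of them. Hence $f\diamond p\not\equiv0$.

(ii) Write $J=J(\theta)$, with the phases $\theta_{ji}=\omega_{ji}t$. Then $f(J(\theta))$ is a trigonometric polynomial of degree at most $d$ in each phase. The sums $\sum k_{ji}\omega_{ji}$ with integers $|k_{ji}|\le d$ are pairwise distinct. So $f\diamond p\equiv0$ would imply $f(J(\theta))=0$ for all $\theta\in\mathbb R^{dn_p}$.

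After reordering rows, the Jacobian of $J$ is block diagonal. Its $j$th block has the entries

$$\varepsilon\,\omega_{ji}^k\cos\big(\theta_{ji}+(k+1)\pi/2\big),\qquad 0\le k<d,\quad 1\le i\le d.$$

In the determinant of this block, the Fourier coefficient of index $(1,\dots,1)$ is a nonzero multiple of the Vandermonde determinant $\det[\omega_{ji}^k]$. The Jacobian is thus invertible somewhere, and the image of $J$ has interior points. This would force $f=0$.

(iii) Consider the chain of integrators $y_i^{(1)}=y_{i+1}$, $i=1,\dots,n_y$, with $y_{n_y+1}:=u$. It satisfies Assumptions 1 and 2, with $\ell=1$. For $k\le n_y$, the Leibniz rule gives

$$p_j^{(k)}y_1=\sum_{i=0}^k(-1)^i\binom ki\,(p_jy_{i+1})^{(k-i)}.$$

Let $\chi(\frac d{dt})p_j=\kappa$. Then the identity $\big(\chi(\frac d{dt})p_j\big)y_1-\kappa y_1=0$ becomes a law of degree at most $n_y$, valid for every trajectory with this scheduling signal. Its entry for $p_jy_1$ is $\chi(\xi)\ne0$, whereas the corresponding column of $R'$ is zero. The law is thus nontrivial, and (2) fails for $L=n_y+1$. ∎

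### F. Proof of Corollary 6

By Example 4, (ii) fails if and only if $\kappa p^{(1)}=\alpha p^2+\beta p+\gamma$ for constants that are not all zero. If $\kappa=0$, then $p$ takes finitely many values, so it is constant and solves $p^{(1)}=0$. Hence (ii) and (iii) are equivalent. By Theorem 3, (ii) implies (i).

It remains to show that (i) implies (iii). Suppose that $p^{(1)}=\alpha p^2+\beta p+\gamma$. The system $y^{(1)}+\alpha py=u$ satisfies Assumptions 1 and 2. Along this scheduling signal, all of its trajectories obey

$$(py)^{(1)}=p^{(1)}y+p(u-\alpha py)=\beta\,py+\gamma y+pu.$$

This law has degree one. It involves $pu$, which the system equation does not, so it is nontrivial. By Lemma 1, condition (2) fails for $L=2$, whatever the input and the initial state. ∎
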